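# Classical Parallel LU and Cholesky Factorization of Large Matrices: Optimal I/O Constants Between the 2D and 3D Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

On $P$ processors with $M$ words of memory each, 2.5D algorithms factor a dense $N\times N$ matrix with communication of order $Q_0=N^3/(P\sqrt M)$ per processor. Known schedules exceed the lower bounds by a constant factor. We remove this factor for classical algorithms without recomputation when $P\to\infty$, $N\gg P^2$ and $1\ll c\ll P^{1/3}$, where $c=PM/N^2$. LU with partial or tournament pivoting then costs $(2/3+o(1))Q_0$, and Cholesky costs $(1/(3\sqrt2)+o(1))Q_0$. These costs hold along the critical path of a bulk-synchronous machine, with asymptotically perfect balance of the arithmetic. The schedules also improve on earlier constants for bounded $c$. For LU the constant is below $\pi/4$ for every fixed $c>1$, against $1$ for COnfLUX. Finally, we prove a stronger lower bound for balanced classical LU with either pivoting rule, and show that its optimal constant for fixed $c\ge4$ is $2/3+1/(60c)+O(c^{-2})$.

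## 1 Introduction

Communication limits the scalability of dense LU and Cholesky factorization. Its order of growth, $Q_0=N^3/(P\sqrt M)$ words per processor, is attained by 2.5D algorithms [5]. The remaining question is the constant in front of $Q_0$.

Kwasniewski et al. [1] gave the schedules COnfLUX and COnfCHOX, both with constant $1$, and a lower bound of $2/3$ for LU. For Cholesky, Beaumont et al. later showed that the sequential optimum is $1/(3\sqrt2)$ [2], and lowered the parallel constant to $1/2$ [3]. This leaves gaps of $3/2$ for LU and $3/\sqrt2$ for Cholesky.

Two obstacles stand in the way. First, the trailing matrix shrinks, so a fixed distribution uses less and less of each memory. This loss is described as unavoidable in [1, Section 7.4]. Second, a distributed machine has no slow memory, so the finished factors occupy space that the updates could use.

We address the first obstacle by redistributing the active data and replicating it more as it shrinks. For LU we also address the second. We postpone some updates and later perform them with the finished parts of $L$ and $U$ held in place, so that these parts provide data reuse too.

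Let $c=PM/N^2$. Our bounds involve three functions:

$$
\lambda(c)=\int_0^1\frac{(1-x^2)\,dx}{\sqrt{1-x^2/c}},\qquad
\lambda_0(c)=\int_0^1\frac{2(1-x)^2\,dx}{\sqrt{1-x^2/(2c)}},\qquad
\chi(c)=\int_0^1\frac{u^2\,du}{\sqrt{2-(1-u^2)/c}} .
$$

| Constant in front of $Q_0$ | Earlier | $c\downarrow1$ | $c=2$ | $c=4$ | $c=16$ | $c\to\infty$ |
|---|---|---|---|---|---|---|
| LU schedule, $\lambda$ | $1$ [1] | 0.785 | 0.707 | 0.685 | 0.671 | $2/3$ |
| Lower bound for balanced pivoted LU, $\lambda_0$ | $2/3$ [1] | 0.686 | 0.675 | 0.671 | 0.668 | $2/3$ |
| Cholesky schedule, $\chi$ | $1$ [1], $1/2$ [3] | 0.266 | 0.249 | 0.242 | 0.237 | $1/(3\sqrt2)$ |

*Table 1: Leading constants, rounded. The Cholesky lower bound is $1/(3\sqrt2)\approx0.236$.*

All results concern classical algorithms without recomputation, with $P\to\infty$, $N/P^2\to\infty$ and $c=o(P^{1/3})$. For any fixed $\varepsilon>0$, our contributions are:

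- An LU schedule with partial or tournament pivoting and constant $\lambda(c)$ for $c\ge1+\varepsilon$, and a Cholesky schedule with constant $\chi(c)$ for $c\ge1/2+\varepsilon$ (Theorems 2 and 4). Both are deterministic and balance the arithmetic. Both are optimal when $c\to\infty$.
- A lower bound with constant $\lambda_0(c)\ge2/3+1/(60c)$ for balanced LU with these pivoting rules (Theorem 1). Such algorithms therefore cannot attain the bound of [1] when $c$ is bounded.
- A second LU schedule that matches the new bound up to $O(c^{-2})$ for fixed $c\ge4$ (Theorem 3).

The results are asymptotic, and we report no implementation.

## 2 Background

### 2.1 Machine Model

We use the bulk-synchronous model [7]. There are $P$ processors with $M$ words each, and no other storage. A superstep consists of local computation followed by an exchange of words. The memory bound holds during computation and at both ends of an exchange, so incoming words may replace outgoing ones.

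**Costs.** Let $S$ be the number of supersteps. In each superstep, take the largest number of words sent by one processor or received by one processor, and let $W$ be the sum of these maxima. Define $F$ in the same way for arithmetic on matrix values, counting a multiply-add as one operation. Let $\bar Q$ be the total number of words received, divided by $P$.

The per-processor volume studied in [1] lies between $\bar Q$ and $W$. We bound $\bar Q$ from below and $W$ from above, so our results apply to all three measures.

**Parameter range.** Limits are taken along any sequence of instances with

$$P\to\infty,\qquad N/P^2\to\infty,\qquad 1/2\le c=o(P^{1/3}). \tag{1}$$

Since $Q_0=N^2/\sqrt{cP}$, this gives

$$M=o(Q_0),\qquad N^2/P^{2/3}=o(Q_0),\qquad \sqrt M=o(N),\qquad NP=o(M). \tag{2}$$

The condition $c=o(P^{1/3})$ is also what makes $Q_0$ the leading term of the cost $Q_0+O(M)$ in [1].

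### 2.2 Classical Factorizations

The input is nonsingular for LU. For Cholesky it is symmetric positive definite, and only its lower triangle is stored. With rows numbered in pivot order, entry $(i,j)$ of the LU factors is obtained from

$$a_{ij}-\sum_{k<\min(i,j)}\ell_{ik}u_{kj}.$$

We call $\ell_{ik}u_{kj}$ the *product* $(i,j,k)$. It has *target* $(i,j)$, *column* $j$ and *index* $k$. For Cholesky, $i\ge j$ and $u_{kj}$ is the same word as $\ell_{jk}$. The number $\Gamma$ of products is $N^3/3+O(N^2)$ for LU and $N^3/6+O(N^2)$ for Cholesky.

A *classical* algorithm computes each product once. It may add the terms of an entry in any order and on any processors. A word holding a sum of some of these terms is a *partial sum*. Each entry is *finished* once, by a processor that holds its complete sum and applies any final division or square root. Finished entries may be copied freely, and a copy of each must survive to the end. Additional computation may be used to choose pivots, but not to supply terms.

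An algorithm is *balanced* if $F=(1+o(1))\Gamma/P$.

**Pivoting.** One operation *precedes* another if it occurs in an earlier superstep, or earlier on the same processor. An LU algorithm has *lag* $v$ if each product of index $k$ is preceded by all products in columns $j\le k-v$.

Tournament pivoting [8] on panels of width at most $v$ has lag $v$. Indeed, it inspects all remaining rows of the updated panel before finishing any entry of $L$ in that panel, and the updated panel depends on every entry of the factors in earlier columns. Partial pivoting is the case $v=1$.

## 3 General Parallel I/O Accounting

Our schedules split sums across processors, so the lower bounds must allow this. Cut the execution of each processor into consecutive *segments*, with all cuts in computation phases. For a segment $H$, define:

- $\alpha(H)$, the number of distinct finished entries that are factors of its products;
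- $\gamma(H)$, the number of distinct targets of its products;
- $d(H)$, the number of finished entries held at its start that are not factors of its products.

**Lemma 1.** *For every classical algorithm and every choice of cuts,*

$$\sum_H\bigl(\alpha(H)+\gamma(H)+d(H)-M\bigr)\le P\bar Q+2N^2+PM .$$

**Intuition.** A factor is charged when it arrives, and a partial sum is charged when it leaves. Words that are stored but unused reduce the available memory.

*Proof.* Suppose that the processor holds $f$ finished entries and $\pi$ partial sums at the start of $H$, and $\pi'$ partial sums at the end. Suppose that during $H$ it receives $r$ finished entries, sends $s$ partial sums and finishes $e$ entries. Then $\alpha+d\le f+r+e$.

Every product must reach the final value of its target. So for each target of $H$, the processor finishes it, sends a partial sum of it, or still holds one. Hence $\gamma\le e+s+\pi'$. As $f+\pi\le M$,

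$$\alpha+\gamma+d-M\le r+s+2e+\pi'-\pi .$$

Now sum over all segments. The terms $\pi'-\pi$ telescope to at most $M$ per processor, and $\sum e\le N^2$. Every partial sum that is sent is also received, so $\sum(r+s)\le P\bar Q$. ∎

**Lemma 2.** *An LU segment with $n$ products has $\alpha+\gamma\ge3n^{2/3}$. A Cholesky segment with $n$ products having $i>j$ has $\alpha+\gamma\ge3(n^2/2)^{1/3}$.*

*Proof.* If an LU segment uses $\alpha_L$ entries of $L$ and $\alpha_U$ entries of $U$, the Loomis–Whitney inequality [9] gives $n^2\le\alpha_L\alpha_U\gamma\le\alpha^2\gamma/4$. For Cholesky, its symmetric form [4, Lemma 2] gives $n^2\le\alpha^2\gamma/2$. In both cases, apply $\alpha+\gamma\ge3(\alpha^2\gamma/4)^{1/3}$. ∎

## 4 I/O Lower Bounds for Parallel Factorizations

### 4.1 Arbitrary Classical Algorithms

We first check that the known constants [1, 2] remain valid in our model.

**Lemma 3.** *Under (1), every classical algorithm has $\bar Q\ge(2/3-o(1))Q_0$ for LU and $\bar Q\ge(1/(3\sqrt2)-o(1))Q_0$ for Cholesky.*

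*Proof.* For LU, cut after every $n=\lceil M^{3/2}\rceil$ products. For Cholesky, cut after every $n=\lceil\sqrt2M^{3/2}\rceil$ products with $i>j$. By Lemma 2, a full segment contributes at least $2M$ to the sum in Lemma 1. The last segment of each processor contributes at least $-M$. Thus $P\bar Q\ge2M(\Gamma-O(N^2))/n-O(PM)$, and (2) gives the claim. ∎

### 4.2 Balanced LU with Pivoting

**Theorem 1.** *Assume (1) and $c\ge1$. Every balanced classical LU algorithm with lag $v=o(N)$ satisfies*

$$\bar Q\ge(\lambda_0(c)-o(1))\,Q_0,\qquad\text{where}\quad \lambda_0(c)\ge\frac23+\frac1{60c}.$$

**Intuition.** Entries of $U$ to the left of the current panel are never used again, but they must be stored. Balance prevents us from setting idle processors aside to store them. We cut all processors by one clock, so that only the total number of these entries matters.

*Proof.* Give each superstep as many *ticks* as the largest number of products that one processor computes in it. Place each processor's products on the first ticks of that superstep, in order. There are at most $F$ ticks.

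We divide the ticks into consecutive windows and cut every processor at the window boundaries. At each boundary all processors are in the same computation phase, so no word is in transit.

Let $Y_t$ be the number of products before window $t$, and define $x_t\in[0,1]$ by

$$Y_t=\tfrac13N^3\bigl(1-(1-x_t)^3\bigr).$$

At most $(N^3-(N-k)^3)/3$ products have index at most $k$. So if $Y_t>0$, a product of some index $k^*\ge Nx_t$ has been computed. By the lag condition, so have all products in columns $j\le k^*-v$.

The entries $u_{kj}$ with $k<j\le k^*-v$ are therefore finished and will never be factors again. Each is held by some processor. Hence the $P$ segments of window $t$ satisfy

$$\sum d(H)\ge D_t:=\tfrac12\max(0,Nx_t-v-1)^2 .$$

Put $\mu_t=M-D_t/P$. Then $M/2\le\mu_t\le M$, and $\mu_t=M(1-x_t^2/(2c)+o(1))$ uniformly in $t$. Let window $t$ have $\tau_t=\lceil\mu_t^{3/2}\rceil$ ticks, padding the last window with empty ticks. Let $V_t$ be its number of products, and let $E_t=P\tau_t-V_t\ge0$.

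A segment with $n\le\tau_t$ products has $\alpha+\gamma\ge3n^{2/3}\ge3n\tau_t^{-1/3}$. The contribution of window $t$ to the sum in Lemma 1 is thus at least

$$3V_t\tau_t^{-1/3}-P\mu_t\;\ge\;3V_t\tau_t^{-1/3}-P\tau_t^{2/3}\;=\;(2V_t-E_t)\,\tau_t^{-1/3}.$$

By balance and (2), $\sum_tE_t\le PF-\Gamma+P\lceil M^{3/2}\rceil=o(N^3)$. Therefore

$$P\bar Q\ge\frac2{\sqrt M}\sum_t\frac{V_t}{\sqrt{1-x_t^2/(2c)}}-o\!\left(\frac{N^3}{\sqrt M}\right).$$

The sum is a Riemann sum in $Y$ with mesh $V_t\le P\tau_t=o(N^3)$, and its convergence is uniform in $c\ge1$. Substituting $dY=N^3(1-x)^2dx$ gives $\lambda_0(c)$.

Finally, $(1-z)^{-1/2}\ge1+z/2$ and $\int_0^1x^2(1-x)^2dx=1/30$ give $\lambda_0(c)\ge2/3+1/(60c)$. ∎

## 5 Computation Routines

We need two kinds of routines. *Rounds* perform almost all products, and we track their constants exactly. *Panel routines* do the rest, and need only be efficient up to a constant factor.

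### 5.1 Data Distribution

Between routines, column $j$ is stored on processor $j\bmod P$, its *home*. Any other input or output layout can be converted in one exchange, at cost at most $M=o(Q_0)$.

Every processor keeps the list of pivots, which takes $O(N)=o(M)$ words. As in [1], we refer to rows through this list instead of swapping them. The final row permutation is local.

Our submatrices have arbitrary row sets, but their column sets are unions of $O(1)$ intervals. In a column-cyclic layout over $P'\le P$ processors, each processor holds at most

$$n_1\bigl(n_2/P'+O(1)\bigr) \tag{3}$$

entries of such an $n_1\times n_2$ submatrix.

### 5.2 Rounds

An *ordinary job* is an update $C\leftarrow C-XY$ on submatrices, where $X$ and $Y$ are finished. One of the three operands is declared *stationary*, and the other two are *streamed*. The *size* $\Sigma_g$ of job $g$ is the number of stationary entries. Its *length* $\ell_g\le N$ is the remaining dimension. The job consists of $\ell_g$ independent *steps*, each with one product per stationary entry. We may lengthen a job by dummy steps.

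A *symmetric job* is an update $C\leftarrow C-XX^T$ of the lower triangle of a trailing matrix of order $\Omega(N)$, with $C$ stationary.

A *round* is either one symmetric job, or $O(1)$ ordinary jobs with disjoint stationary operands. Let $Z$ be the number of stored matrix entries that are not stationary, and put

$$V=\sum_g\Sigma_g\ell_g,\qquad R=PM-Z .$$

**Lemma 4.** *Fix $\delta,\varepsilon'>0$. Suppose that a round has $V=\Omega(N^3)$, $R=\Omega(PM)$ and*

$$\ell_g\ge(1+\varepsilon')V/R\quad\text{for every job }g. \tag{4}$$

*For large $P$, it can be executed from and to the home layout with*

$$W\le(1+\delta)\frac{\kappa V}{\sqrt{PR}},\qquad F\le(1+\delta)\frac VP,\qquad S=O\!\left(\frac{N^3}{PM^{3/2}}\right),$$

*where $\kappa=2$ for ordinary jobs and $\kappa=\sqrt2$ for a symmetric job.*

**Intuition.** Each processor works on a stationary tile of almost $R/P$ words. Condition (4) says that every tile has enough work to stay in use for the whole round. No memory is then spent on waiting tiles.

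*Proof.* Fix a small constant $\eta>0$. Cut the steps of every job into the same constant number of nearly equal parts. This gives shorter rounds that satisfy the hypotheses with $\varepsilon'/2$, because $\ell_g\ge V/R\to\infty$. We may therefore assume that the streamed operands have at most $\eta^2N^2$ entries, summed over all jobs. Put

$$\mu=R/P-8\eta M,\qquad \ell=(1+\eta)V/(P\mu).$$

For small $\eta$, condition (4) gives $\ell_g\ge\ell$ for all $g$.

**Tiles.** In an ordinary job, cut the stationary operand into tiles with sides at most $r=\lfloor\sqrt\mu\rfloor$. There are $n_g\le\Sigma_g/r^2+O(N/r)$ tiles. One step on one tile involves at most $\omega=2r$ streamed words.

In a symmetric job of order $n$, we use triangle blocks from an affine plane, as in [2, 4]. Let $h$ be the least prime with $r:=h\lceil n/h^2\rceil\le\sqrt{2\mu}-1$. By (2) and the prime number theorem, $h=(1+o(1))n/\sqrt{2\mu}\to\infty$. Split the indices into $h^2$ intervals of length at most $\lceil n/h^2\rceil$, and identify these with the points of $\mathbb F_h^2$.

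There is one tile for each of the $h^2+h$ lines. An entry whose row and column lie in different intervals goes to the line through those two points. An entry within one interval goes to the vertical line through that point. A tile has at most $r(r+1)/2\le\mu$ entries, and one step on it involves at most $\omega=r$ streamed words.

In both cases,

$$\omega\le\kappa\sqrt\mu,\qquad \sum_gn_g\ell_g\le(1+o(1))V/\mu .$$

Also, each home holds at most $(1+o(1))\mu/P$ entries of any tile. For square tiles this is (3) with $r\gg P$. For triangle blocks, apply (3) to each of the $h(h+1)/2$ pairs of intervals, using $n/h^2=\Theta(M/N)\gg P$.

**Phases.** Let $K=\lceil2/\eta\rceil$ and $\Delta=\lfloor\ell/K\rfloor$. Cut the steps of each tile into *chunks* of $\Delta$ steps, the last possibly shorter. Each tile has at least $K$ chunks. The total number of chunks is at most

$$\Bigl(1+\frac1K\Bigr)\sum_g\frac{n_g\ell_g}{\Delta}\le\frac{1+1/K+o(1)}{1+\eta}\,KP\le KP .$$

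In particular, there are at most $P$ tiles. We run $K$ phases, in each of which a processor executes at most one chunk. Place one chunk of every tile in every phase, and put the other chunks in arbitrary free places.

**Streamed operands.** In a phase, the working processors form two groups: those whose tile is a target and those whose tile is a factor. Each group gets its own copies of the streamed factors of its jobs, and zeroed buffers for their streamed targets. These are stored column-cyclically over the group. If a group has fewer than $\eta P$ members, they are stored over all $P$ processors instead.

This takes at most $\eta N^2/P+O(N)\le2\eta M+o(M)$ words per processor. The buffers are added to the matrix at the end of the phase.

**Stationary operands.** Next, the homes send each tile to the processors working on it and release their own copies. If several processors share a target tile, one receives its values and the others start from zero.

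At the end of the phase, all copies of a target tile return home and are added. One copy of each factor tile returns. In each of these two exchanges, a processor sends and receives at most $(1+o(1))\mu$ words.

**Streaming.** A chunk is executed in batches of $\theta=\lfloor\eta\sqrt\mu\rfloor$ steps. The outputs of one batch travel in the same exchange as the inputs of the next. Each streamed block has shape at most $r\times\theta$ or $\theta\times r$. Since $r,\theta\gg P$, by (3) each of the $P'$ processors storing it holds at most $(1+o(1))r\theta/P'$ of its words. The traffic per exchange is as follows.

- In the target group, a member receives at most $\omega\theta$ words for its tile. It sends at most $(1+o(1))\omega\theta$ words to serve its group.
- In the factor group, a member receives one block and sends one block for its tile. It also sends and receives at most $(1+o(1))r\theta$ words to serve its group. This is at most $(1+o(1))\omega\theta$ in each direction.
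- Serving a group with fewer than $\eta P$ members adds at most $(1+o(1))\eta\omega\theta$ words per direction on every processor.

**Totals.** A processor holds $Z/P+o(M)$ home words, a tile of at most $\mu$ words, and at most $6\eta M+o(M)$ words of copies and batches. This fits in $M$.

We have $\Delta/\theta=\Theta(N^3/(PM^{3/2}))\to\infty$, which gives the bound on $S$. Since $K\Delta\le\ell$,

$$W\le(1+O(\eta))\,\omega\ell+O(M),\qquad F\le\mu\ell+O(W).$$

Now use (2) and $\mu=(1-O(\eta))R/P$, and take $\eta$ small. ∎

### 5.3 Panel Routines

These routines combine blocked multiplication [12] with recursive factorization [10, 11]. From now on, let

$$v=\bigl\lceil N/(\sqrt{cP}\log^2P)\bigr\rceil .$$

Then $P\ll N/P\ll v\ll\sqrt M$. Tournament pivoting is applied to panels of width at most $v$.

**Lemma 5.** *Suppose that the home layout leaves $\varepsilon_0M$ words free on each processor, for a fixed $\varepsilon_0>0$. Let $b,n\le N$ both be $\Omega(N)$. Consider any of these tasks:*

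1. *an update with dimensions at most $n,b,b$ in any order, possibly restricted to a known subset of its products;*
2. *a solve with a lower triangular $b\times b$ matrix and at most $n$ right-hand sides;*
3. *with $n=N$, the Cholesky or pivoted LU factorization of a panel of width $b$.*

*For large $P$, the task can be executed with*

$$W\le C\frac{nb^2}{P\sqrt M}+o(Q_0),\qquad F\le C\frac{nb^2}P+o\!\left(\frac{N^3}P\right),\qquad S\le C\,\frac bv\log P,$$

*where $C$ depends only on $\varepsilon_0$. Partial pivoting takes $O(b\log P)$ additional supersteps.*

*Proof.* **Updates.** Consider dimensions $n,w,w$ with $v/3\le w\le b$. Cut the products into cubes of side

$$r=\bigl\lfloor\min\bigl(\sqrt{\varepsilon_0M}/3,\ (nw^2/P)^{1/3}\bigr)\bigr\rfloor .$$

Then $P\ll r\le\min(n,w)$ and $nw^2/r^3\ge P$. Process $P$ cubes at a time, fetching the factors from their homes and returning the partial sums. By (3), each such wave costs $O(r^2)$ words. In total,

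$$W=O\!\left(\frac{nw^2}{P\sqrt M}+\Bigl(\frac{nw^2}P\Bigr)^{2/3}\right),\quad F=O\!\left(\frac{nw^2}P\right),\quad S=O\!\left(1+\frac{nw^2}{PM^{3/2}}\right). \tag{5}$$

The second term of $W$ is $O(N^2/P^{2/3})=o(Q_0)$.

**Solves.** A solve of width $w$ consists of two solves of half the width and one update. At width at most $v$, send the triangle to all processors, and let each solve for its own columns. This costs $O(v^2)$ words and $O(nv^2/P)$ operations.

The nonconstant terms in (5) scale as $w^2$ or $w^{4/3}$, so their sums over the recursion are geometric. A solve thus costs (5), plus $O(wv)$ words and $O(w/v)$ supersteps.

**Panels.** Factor the left half, update the right half with at most one solve and one update, and then factor the right half. At width at most $v$, distribute the panel in blocks of $v$ rows over at most $\lceil N/v\rceil\le P$ processors. This costs $O(v^2)$ words.

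- For tournament pivoting, select the pivot rows along a binary tree. Factor the pivot block, broadcast it and the pivot indices along a tree, and solve locally.
- For partial pivoting, perform one tree reduction and one broadcast of the pivot row for each column.
- For Cholesky, factor the top block, broadcast it, and solve locally.

Each case takes $O(v^2\log P)$ words, $O(v^3\log P)$ operations and $O(v^2)=o(M)$ memory. It takes $O(\log P)$ supersteps, or $O(v\log P)$ with partial pivoting.

The recursion has $O(b/v)$ leaves and $O(\log P)$ levels. The nonconstant terms of (5) again sum geometrically. The other terms total $O(bv\log P)=o(Q_0)$ words, $O(bv^2\log P)=o(N^3/P)$ operations, and the stated number of supersteps. Finally, $N^3/(PM^{3/2})=o(b/v)$. ∎

## 6 Parallel Matrix Factorization Algorithms

### 6.1 LU Dependencies and Scheduling

A right-looking algorithm performs each product as early as possible, and a Crout algorithm performs it as late as possible. We mix the two orders so that the trailing matrix and the finished factors all have work in the same round.

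Fix integers $q\ge2$ and $m$, and put $\sigma=1/q$. The schedule has two versions.

- In the *basic* version, the columns form panels $J_1,\dots,J_m$ of width $b=N/m$.
- In the version *with strips*, the panels have width $b=N/(m(1+\sigma))$. They are followed by strips $D_1,\dots,D_m$ of width $\sigma b$.

By appending an identity block of bounded order, we may assume that $\sigma b$ is an integer and that $q^m$ divides $N$. Write $J_{>t}=J_{t+1}\cup\dots\cup J_m$. Let $I_t$ be the set of pivot rows chosen in panel $t$, and let $T_t$ be the set of rows that remain after it. A product *comes from panel $s$* if its index is in $J_s$.

Cut each panel into $q$ equal intervals, called *slices*, and let $y(j)\in\mathbb Z_q$ be the slice number of column $j$. Let $\rho_1(i),\dots,\rho_m(i)$ be the last $m$ base-$q$ digits of the *original* position of row $i$. A product $(i,j,k)$ with $k\in J_s$, $i\in T_s$ and $j\in J_{>s}$ is *lazy* if

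$$\rho_s(i)+y(j)+y(k)\equiv0\pmod q, \tag{6}$$

and *eager* otherwise.

**Algorithm 1.** For $t=1,\dots,m$, do the following. Panels that do not exist are treated as empty.

1. Factor the panel $T_{t-1}\times J_t$.
2. With strips: for each $s\le t-2$, solve for $U(I_s,D_{t-1-s})$.
3. Execute one round, consisting of:
   - **(C)** the eager products from panel $t-1$ on $T_t\times J_{>t+1}$;
   - **(L)** for each $s\le t-2$, the lazy products from panel $s$ on $T_t\times J_{t+1}$ and, with strips, all products from panel $s$ on $T_s\times D_{t-1-s}$;
   - **(U)** for each $s\le t-2$, the lazy products from panel $s$ on $I_t\times J_{>t+1}$.
4. Perform the outstanding products from panels $s<t$ on $I_t\times J_{>t}$, and solve for $U(I_t,J_{>t})$.
5. Perform the products from panels $t-1$ and $t$ on $T_t\times J_{t+1}$.

With strips there is a *final stage*. For $s=1,\dots,m$, apply panel $s$ to the strips that still lack it. Then factor the remaining block in right-looking order, with the strips as panels. Each panel is applied by one solve and one round, which has a single job with stationary target.

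**Correctness.** The following invariant holds before iteration $t$:

- Within the panels, the first $(t-1)b$ columns of $L$ and rows of $U$ are finished.
- The block $T_{t-1}\times J_t$ has received all products from earlier panels.
- The block $T_{t-1}\times J_{>t}$ has received exactly the eager products from panels $s\le t-2$.

It is trivial for $t=1$. Given the invariant, all factors within the panels that Step 3 uses are finished. The products left for Step 4 are those from panel $t-1$, together with the earlier lazy products on $I_t\times J_{t+1}$. Steps 1 and 4 then restore the first item. Part (L) and Step 5 restore the second, and part (C) restores the third.

Strip $D_z$ receives panel $s$ in iteration $s+z+1$, or else in the final stage. It therefore receives the panels in order, as Step 2 requires. Each product is computed once, so the algorithm is classical.

**Jobs.** By (6), Step 3 splits into $O(mq^2)$ ordinary jobs.

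- **(C)** The targets are stationary. Group their rows by $\rho_{t-1}$ and their columns by slice. Each block uses all but one slice of $J_{t-1}$, so its job has length $(1-\sigma)b$.
- **(L)** The blocks $L(T_t,J_s)$ are stationary. Group their rows by $\rho_s$ and their columns by slice. Each block updates one slice of $J_{t+1}$, so its job has length $\sigma b$. With strips, these blocks also update one strip, and so does the additional stationary block $L(T_s\setminus T_t,J_s)$. The lengths are then $\sigma b$ or $2\sigma b$.
- **(U)** The blocks $U(I_s,J_{>t+1})$ are stationary, with both indices grouped by slice. Each block updates the rows $i\in I_t$ with one prescribed value of $\rho_s(i)$. If there are fewer than $\sigma b$ such rows, we pad the job to length $\sigma b$.

The stationary operands are disjoint, and all lengths lie in $[\sigma b,b]$.

### 6.2 Pivoting

The lengths in (U) depend on which rows become pivots. We now show that the padding is small for every pivot sequence. Put $\zeta_m=(\sqrt{m\ln m}+2)/m$.

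**Lemma 6.** *In every iteration, padding adds at most $\zeta_mN^2b$ to $V$.*

**Intuition.** A set containing about a $1/m$ fraction of the rows can be strongly biased in only a few of the $m$ digits.

*Proof.* For each $s\le m$, let $\xi_s$ be a least frequent value of $\rho_s$ on $I_t$. Write its relative frequency as $\sigma-e_s$, with $e_s\ge0$. Define

$$X(i)=\sum_{s=1}^m\bigl(\sigma-\mathbf 1[\rho_s(i)=\xi_s]\bigr).$$

The average of $X$ over $I_t$ is $\sum_se_s$.

For a row chosen uniformly among all $N$ rows, the terms of $X$ are independent, have mean zero, and lie in intervals of length one. Hoeffding's inequality [18] gives $\Pr[X>a]\le e^{-2a^2/m}$. So at most $N/m^2$ rows have $X>\sqrt{m\ln m}$. Since $|I_t|\ge N/(2m)$ and $X\le m$, we get $\sum_se_s\le\sqrt{m\ln m}+2$.

Panel $s$ has at most $bN$ stationary entries in (U), and each gains at most $e_sb$ dummy steps. The total is at most $Nb^2m\zeta_m\le\zeta_mN^2b$. ∎

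### 6.3 I/O Cost of LU

**Theorem 2.** *Assume (1) and $c\ge1+\varepsilon$ for a fixed $\varepsilon>0$. LU with partial or tournament pivoting has a balanced classical schedule with*

$$W\le(\lambda(c)+o(1))\,\frac{N^3}{P\sqrt M}.$$

*It takes $O(\sqrt{cP}\log^3P)$ supersteps with tournament pivoting and $O(N\log P)$ with partial pivoting. The function $\lambda$ decreases from $\lambda(1)=\pi/4$ to the limit $2/3$.*

*Proof.* Use the basic version with $q=2$, a large fixed $m$ and a small fixed $\delta$. In the bounds on $W$ and $F$ below, the constants in $O(\cdot)$ depend only on $\varepsilon$.

**Steps 1, 4 and 5.** Each iteration makes $O(1)$ calls to Lemma 5 with $n=N$. Over all iterations, they cost $O(Q_0/m)+o(Q_0)$ words and $(O(1/m)+o(1))N^3/P$ operations.

**Step 3.** Skip empty rounds. The others have $V=\Omega(N^3)$, since $m$ is fixed. With $x=t/m$, the number of stationary entries is

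$$\Sigma=\bigl((1-x)^2+2x(1-x)+O(1/m)\bigr)N^2=\bigl(1-x^2+O(1/m)\bigr)N^2 .$$

Every job has length at least $b/2$. The jobs in (C) and (L) have exactly this length. By (6), the unpadded jobs in (U) have this length on average. Lemma 6 therefore gives

$$V\le(\Sigma+2\zeta_mN^2)\,b/2 .$$

Moreover, $R=(c-1)N^2+\Sigma\ge\Sigma+\varepsilon N^2$, and $R\ge\varepsilon PM/(1+\varepsilon)$. Once $\zeta_m\le\varepsilon/4$, condition (4) holds with $1+\varepsilon'=(1+\varepsilon)/(1+\varepsilon/2)$. By Lemma 4, the round costs at most

$$(1+\delta)\frac{2V}{\sqrt{PR}}\le(1+\delta)\,\frac{Q_0}m\left(\frac{1-x^2}{\sqrt{1-x^2/c}}+O(\zeta_m)\right).$$

**Total.** Summing over $t$ gives

$$W\le\bigl(\lambda(c)+O(\delta+\zeta_m)+o(1)\bigr)Q_0 .$$

The rounds have $\sum V\le\Gamma+\zeta_mN^3$, so $F\le(1+O(\delta+\zeta_m)+o(1))\Gamma/P$.

With tournament pivoting, the panel routines take $O((N/v)\log P)=O(\sqrt{cP}\log^3P)$ supersteps, with a constant independent of $m$ and $\delta$. The rounds take $o(N/v)$. Partial pivoting adds $O(N\log P)$.

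These bounds hold for every fixed $m$ and $\delta$. Letting $m\to\infty$ and $\delta\to0$ slowly enough along the sequence of instances proves the cost bounds. The properties of $\lambda$ follow directly from its integrand. ∎

The basic version leaves the whole finished leading block idle, whereas Theorem 1 charges only for its upper triangle. The strips give work to the lower triangle.

**Theorem 3.** *Assume (1), with $c\ge4$ fixed. LU with partial or tournament pivoting has a balanced classical schedule with*

$$W\le\left(\frac23+\frac1{60c}+\frac{C_0}{c^2}+o(1)\right)\frac{N^3}{P\sqrt M},$$

*where $C_0$ is an absolute constant.*

*Proof.* Use the version with strips and $q=\lfloor c/2\rfloor$, so that $2/c\le\sigma\le3/c$. All constants in $O(\cdot)$ below are absolute.

Every round has $R\ge(c-1)N^2$. In Step 3 we have $V\le N^2b$, and so

$$\ell_g\ge\sigma b\ge\frac32\cdot\frac b{c-1}\ge\frac32\cdot\frac VR .$$

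A round of the final stage has a single job, of size at most $N^2\le R/3$. Thus (4) always holds.

Step 2 makes at most $m$ calls to Lemma 5 with $n=\sigma b$, and $m\sigma b\le N$. The final stage makes $O(m)$ calls in all. As before, the panel routines cost $O(Q_0/m)+o(Q_0)$ words and $(O(1/m)+o(1))N^3/P$ operations in total.

Put $z=Z/N^2\le1$. By Lemma 4, a round costs at most

$$(1+\delta)\frac{2V}{P\sqrt M}\Bigl(1-\frac zc\Bigr)^{-1/2}=(1+\delta)\frac{2V}{P\sqrt M}\Bigl(1+\frac z{2c}+O(c^{-2})\Bigr). \tag{7}$$

Consider iteration $t\ge2$, and let $x=t/m$. The entries that are not stationary are the upper triangle of the finished leading block, the strips, and $O(N^2/m)$ others. Hence

$$z=\frac{x^2}2+O(\sigma+1/m).$$

Parts (L) and (U) contribute $O(\sigma+\zeta_m)N^2b$ to $V$, so

$$V=\frac{N^3}m\bigl((1-x)^2+O(\sigma+\zeta_m)\bigr).$$

The final stage has only $O(\sigma N^3)$ products. Summing over all rounds, we obtain

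$$\sum V\le\Bigl(\frac13+\zeta_m\Bigr)N^3,\qquad \sum Vz=\Bigl(\frac1{60}+O(\sigma+\zeta_m)\Bigr)N^3,$$

because $\int_0^1\frac12x^2(1-x)^2dx=1/60$. Insert these sums into (7) and use $\sigma\le3/c$. Balance and the passage to $m\to\infty$, $\delta\to0$ are as in Theorem 2. ∎

### 6.4 Cholesky Factorization

For Cholesky we use the wide-panel right-looking order of the sequential algorithm in [2]. Lemma 4 chooses new triangle blocks and a new degree of replication after each panel.

**Theorem 4.** *Assume (1) and $c\ge1/2+\varepsilon$ for a fixed $\varepsilon>0$. Cholesky factorization has a balanced classical schedule with*

$$W\le(\chi(c)+o(1))\,\frac{N^3}{P\sqrt M},\qquad S=O(\sqrt{cP}\log^3P).$$

*The function $\chi$ decreases from $\chi(1/2)=1/(2\sqrt2)$ to the limit $1/(3\sqrt2)$.*

*Proof.* Use $m$ panels of width $b=N/m$. In iteration $t$, factor the panel by Lemma 5. If $t<m$, update the trailing matrix by one symmetric job of length $b$. With $u=1-t/m$, this job has

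$$\Sigma=\tfrac12u^2N^2+O(N),\qquad V=\Sigma b,\qquad R=\bigl(c-\tfrac12(1-u^2)\bigr)N^2+O(N).$$

Thus $R\ge\Sigma+\varepsilon N^2-O(N)$, which gives (4), and $R=\Omega(PM)$. By Lemma 4, the round costs at most

$$(1+\delta)\frac{\sqrt2\,V}{\sqrt{PR}}=(1+\delta+o(1))\,\frac{Q_0}m\cdot\frac{u^2}{\sqrt{2-(1-u^2)/c}} .$$

The sum over $t$ is $(\chi(c)+O(\delta+1/m)+o(1))Q_0$, and the panels add $O(Q_0/m)+o(Q_0)$. The bounds on $F$ and $S$, and the limit in $m$ and $\delta$, follow as in Theorem 2. ∎

Combining the theorems with Lemma 3 gives the optimality statements.

**Corollary 1.** *Assume (1). The following hold for each of $\bar Q$, the per-processor volume, and $W$.*

1. *If $c\to\infty$, the least cost of a classical algorithm is $(2/3+o(1))Q_0$ for pivoted LU and $(1/(3\sqrt2)+o(1))Q_0$ for Cholesky. Balanced schedules attain both.*
2. *If $c\ge4$ is fixed, the least cost of a balanced classical LU algorithm with lag $o(N)$ is $\bigl(2/3+1/(60c)+O(c^{-2})+o(1)\bigr)Q_0$.*

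## 7 Related Work

The closest earlier work falls into three groups.

**Lower bounds.** Segment arguments go back to Hong and Kung [13]. Irony, Toledo and Tiskin [14] combined them with the Loomis–Whitney inequality. Smith et al. [6] optimized the segment length and allowed separate partial sums, which gave the exact sequential constant for multiplication. Section 3 and Lemma 3 adapt that method.

The constant $2/3$ for LU appears in [19, 1]. The Cholesky bound $1/3$ of [1] assumes that symmetry is not used for data reuse, as Beaumont et al. [2] observed. This is why Theorem 4 can go below it. These bounds credit each processor with its whole memory, while Theorem 1 also charges for stored output.

**Parallel factorizations.** Tiskin [11] and Solomonik and Demmel [5] obtained the optimal order of communication. The constants that we improve are those of [1] and of the 2.5D symmetric block-cyclic distribution [3]. Tang [15] questioned the critical-path cost of COnfLUX and its assumption that pivots are evenly spread. Our upper bounds hold along the critical path and for every pivot sequence. Performing an update away from the owner of its target is an old idea, found for example in Ashcraft's fan-both algorithms [16].

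**Multiplication kernels.** The three choices of stationary operand are standard, both sequentially [6] and in parallel [17]. Triangle blocks were introduced in [2]. Al Daas et al. [4] built them from finite geometries and used them in optimal parallel symmetric multiplication. Our additions are the use of all three stationary operands at once under one memory budget, and an LU order that supplies all of them with work despite pivoting.

## 8 Conclusions

For classical algorithms with $N\gg P^2$ and $N^2/P\ll M\ll N^2/P^{2/3}$, parallel LU and Cholesky can be balanced and still attain the sequential I/O constants. For fixed $c$, balanced LU with partial or tournament pivoting must pay more, and the extra constant is $1/(60c)$ to first order.

We have not determined the exact constants for bounded $c$. As $c\downarrow1$, the constant lies between $0.685$ and $0.786$ for balanced pivoted LU, and between $0.235$ and $0.267$ for Cholesky. We do not treat $c=\Theta(P^{1/3})$ or $N=O(P^2)$. Our exchanges may also involve all pairs of processors, so reducing the number of messages is a further task for a practical version.
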